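\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rep}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\pres}{\mathcal{P}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\ER}{\exists\mathcal{R}\text{-}\mathrm{repair}}
\newcommand{\RCQA}{\mathcal{R}\text{-}\mathrm{CQA}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Undecidability of Information Loss and of Repair Tractability\\ under Functional Dependencies}
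\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repairs of a single table whose integrity constraints are functional dependencies and whose hard queries, the queries whose answers a repair must preserve, are projections.
We prove that no algorithm separates the frameworks in which repairs are unique and first-order definable from those in which existence of a repair is $\NP$-complete.
This holds for four projections and dependencies with at most two attributes on the left.
Hence, unless $\PT=\NP$, tractability has no decidable characterisation.
The same reduction shows, unconditionally, that it is undecidable whether a vertical decomposition under functional dependencies loses information, that is, whether two different consistent tables can have the same projections.
This is true for sets, for bags, and for annotations from any positive semiring.
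For information loss both bounds are optimal: with at most three projections, or with at most one attribute on the left, no information is lost exactly when the join is lossless, which can be tested in polynomial time.
\end{abstract}

\section{Introduction}

A table that violates its integrity constraints has to be changed, but some of what it says may be known to be correct.
\emph{Database repairing}~\cite{ABC99} looks for a consistent table close to the given one.
The framework of Fröhlich, Meier, Pardal and Virtema~\cite{FMPV} adds \emph{hard queries}, whose answers must survive the change.
A repair may then fail to exist, and deciding its existence can be $\NP$-complete.
The first open question in~\cite{FMPV} asks to identify the frameworks whose complexity lies below $\NP$.
For classical repairs under functional dependencies (FDs), questions of this kind have been answered by syntactic criteria that can be read off the schema~\cite{KW17,LKR20}.

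The natural place to look for such a criterion is a single table, with FDs as constraints and projections as hard queries.
Here repairing meets normalisation theory.
Repairs are unique precisely when no two consistent tables have the same projections, that is, when storing the projections in place of the table loses no information.
Such a decomposition is called \emph{injective}.
The textbook test asks instead whether the table is always the natural join of its projections~\cite{ABU79}.
This \emph{lossless join} property implies injectivity, but a table can be determined by its projections without being their join.

\paragraph{Our contribution.}
We show that the desired criterion does not exist, unless $\PT=\NP$.
Theorem~\ref{thm:main} states that the frameworks with unique, first-order definable repairs are recursively inseparable from those for which existence of a repair is $\NP$-complete.
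It needs only four projections, three of them binary, and FDs with at most two attributes on the left.
It also covers subset repairs that preserve the projections.

The same theorem shows, with no complexity assumption, that injectivity of a decomposition under FDs is undecidable.
This holds over every positive semiring of annotations.
Theorem~\ref{thm:decidable} shows that the two numerical bounds are optimal for injectivity.
With at most three projections, or with at most one attribute on the left of each FD, injectivity coincides with the lossless join property.
The results are stated in Section~\ref{sec:frameworks} and proved in the appendix.

\paragraph{Related work.}
Vardi~\cite{Var82} studied injective decompositions under first-order constraints.
He used Beth's theorem to show that the inverse map is first-order definable when infinite relations are allowed, and he showed that it need not be the join.
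Beeri and Vardi~\cite{BV84} proved that for \emph{acyclic} decompositions and full implicational dependencies the inverse is the join, and they derived a polynomial-time test for injectivity.
This is the closest earlier work.
We know of no previous result that settles decidability for arbitrary decompositions under FDs.

Injectivity is a special case of query determinacy~\cite{NSV10}, and our back-and-forth walk between two tables is a standard device in that area.
Gogacz and Marcinkowski~\cite{GM15,GM16} proved determinacy undecidable for conjunctive views, which use joins.
For project-select views without constraints, Zhang et al.~\cite{ZPSS24} give a decidable case.
Injectivity is also a special case of the implication problem for functional and inclusion dependencies, which is undecidable~\cite{CV85,CK84}.
Neither lower bound applies to our setting, where there is one table, no view contains a join, and both copies of the table obey the same FDs.

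Two ideas in our reduction have a long history.
One is to simulate multiplication by joins and meets, as in the undecidability proofs of Lipshitz~\cite{Lip74} for modular lattices and Herrmann~\cite{Her95} for embedded multivalued dependencies.
The other is to build a table from the cosets of subgroups of a finite group, as in Chan and Yeung~\cite{CY02}.
We combine them inside a free product of three groups of order two, in which the parity of a word records which of two tables we are in.

\section{Preliminaries}

Throughout, $K$ is a partially ordered commutative semiring with $0\neq1$ that is \emph{positive}: a sum of elements is $0$ only if all of them are, and there are no divisors of $0$.
The Boolean semiring $\BB$ gives sets, and $\mathbb{N}$ gives bags~\cite{GKT07}.

\subsection{Tables and dependencies}

Let $U$ be a finite set of attributes, each with a countably infinite range.
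A \emph{$K$-table} $r$ maps the tuples over $U$ to $K$ and has finite support.
We identify $\BB$-tables with finite sets of tuples, and we regard such a set as a $K$-table by annotating its tuples with $1$.
The \emph{projection} of $r$ on $X\subseteq U$ is
\[
 r[X](u)=\sum_{t\,:\,t[X]=u} r(t).
\]
By positivity, the support of $r[X]$ is the ordinary projection of the support of $r$.

An FD has the form $Y\to F$ with $Y\subseteq U$ and $F\in U$, and its \emph{width} is $|Y|$.
It holds in $r$ if any two tuples in the support that agree on $Y$ agree on $F$.
A table is \emph{consistent} if it satisfies a given set $\Sigma$ of FDs.

\subsection{Repairs and consistent query answering}

A repair framework in~\cite{FMPV} consists of hard and soft constraints and of hard and soft queries.
The annotated answers to a positive hard query may only grow in a repair, and those to a negative hard query may only shrink.
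A query that is listed as both must keep its answers exactly.
In the absence of soft constraints and soft queries, every consistent database over the original active domain that respects the hard queries is a repair.

For a fixed framework $\rep$, the problem $\ER$ asks whether an input table has a repair.
The problem $\RCQA(q)$ asks whether a given tuple is an answer to the fixed query $q$ in every repair of an input table.
Complexity always means data complexity.

\section{Projection frameworks for repairs}\label{sec:frameworks}

We restrict the constraints to FDs and the hard queries to formulae $\exists\vec y\,R(\vec x,\vec y)$, where $R$ names the table.

\begin{definition}[projection framework]
A \emph{projection framework} is a triple $\rep=(U,\Sigma,\HH)$, where $\Sigma$ is a set of FDs over $U$ and $\HH$ is a family of subsets of $U$ with union $U$.
A \emph{repair} of a $K$-table $r$ is a consistent $K$-table $s$ such that $s[X]=r[X]$ for all $X\in\HH$.
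Over $\BB$, a \emph{subset repair} of $r$ is a repair that is contained in $r$ and is maximal with this property.
\end{definition}

Repairs in this sense are those of~\cite{FMPV} with hard constraints $\Sigma$ and with the projections as both positive and negative hard queries.
The condition on active domains holds because $\HH$ covers $U$.

\begin{definition}
A projection framework is \emph{injective over $K$} if any two consistent $K$-tables with the same projections on all $X\in\HH$ are equal.
It has a \emph{lossless join} if every consistent $\BB$-table is the natural join of these projections.
\end{definition}

Thus $\rep$ is injective exactly when every table has at most one repair.
The next example shows on a small scale the mechanism behind our reduction.

\begin{example}\label{ex:small}
Let $\Sigma=\{AP\to C,\ BP\to D,\ CD\to P\}$ and $\HH=\{ABCD,\,ADP,\,ABP,\,BCP\}$.
The chase (see Appendix~\ref{sec:decidable}) stops without a fully distinguished row, so the join is not lossless.

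Nevertheless, let $s$ and $s'$ be consistent $\BB$-tables with the same projections, and let $t\in s$.
Choose $t_1\in s'$ that agrees with $t$ on $ADP$, then $t_2\in s$ that agrees with $t_1$ on $ABP$, and then $t_3\in s'$ that agrees with $t_2$ on $BCP$.
The first FD, applied in $s$, gives $t_2[C]=t[C]$.
The second, applied in $s'$, gives $t_3[D]=t_1[D]$.
So $t_3$ agrees with $t$ on $CDP$.
Some $t'\in s'$ agrees with $t$ on $ABCD$, and the third FD gives $t'[P]=t_3[P]=t[P]$.
Hence $t\in s'$, and by symmetry the framework is injective over $\BB$.
\end{example}

Let $\FF$ be the class of projection frameworks whose FDs have width at most two and whose hard queries have the form
\[
 \HH=\{\,U\setminus\{P\},\ AP,\ BP,\ CP\,\}
\]
for four attributes $A,B,C,P$.

\begin{theorem}\label{thm:main}
No decidable subset of $\FF$ contains all frameworks with property~(a) and no framework with property~(b).
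\begin{enumerate}
\item[(a)] $\rep$ is injective over every $K$.
Over $\BB$, the repair, when it exists, is first-order definable from the input, and $\ER$ and $\RCQA(q)$ are first-order definable for every first-order query $q$.
\item[(b)] $\rep$ is injective over no $K$, and $\ER$ is $\NP$-hard over every $K$, already for inputs annotated with $0$ and $1$.
Over $\BB$, $\ER$ is $\NP$-complete and not first-order definable, and $\RCQA(q)$ is $\coNP$-complete for some Boolean conjunctive query $q$ with a constant.
\end{enumerate}
The theorem remains true if the claims about definability and complexity over $\BB$ are also required for subset repairs.
\end{theorem}

\begin{corollary}\label{cor:main}
The following properties of $\rep\in\FF$ are undecidable:
\begin{enumerate}
\item[(1)] injectivity over $K$, for any fixed $K$;
\item[(2)] first-order definability of $\ER$ over $\BB$;
\item[(3)] membership of $\ER$ over $\BB$ in $\PT$, provided that $\PT\neq\NP$.
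\end{enumerate}
Moreover, some $\rep\in\FF$ is injective over $\BB$ but ceases to be injective when infinite tables are allowed.
\end{corollary}
\begin{proof}
Each of (1)--(3) follows from (a) and is excluded by (b).
Failure of injectivity on finite tables is recursively enumerable.
Injectivity on arbitrary tables is a first-order validity, so it is recursively enumerable too.
If the two notions of injectivity agreed on $\FF$, then (1) would be decidable for $K=\BB$.
\end{proof}

Neither parameter of $\FF$ can be lowered in Corollary~\ref{cor:main}(1); see Table~\ref{tab:results}.

\begin{theorem}\label{thm:decidable}
Let $\rep=(U,\Sigma,\HH)$ be a projection framework such that $|\HH|\le3$ or all FDs in $\Sigma$ have width at most one.
Then, for every $K$, $\rep$ is injective over $K$ if and only if it has a lossless join.
This can be decided in polynomial time.
\end{theorem}

\begin{table}[t]
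\centering
\begin{tabular}{cccll}
\toprule
Projections & Width of FDs & Semiring & Injectivity & \\
\midrule
acyclic & any & $\BB$ & lossless join, in $\PT$ & \cite{BV84}\\
at most $3$ & any & any & lossless join, in $\PT$ & Theorem~\ref{thm:decidable}\\
any & at most $1$ & any & lossless join, in $\PT$ & Theorem~\ref{thm:decidable}\\
$4$ & at most $2$ & any & undecidable & Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\caption{Deciding whether a decomposition under FDs loses information.}
\label{tab:results}
\end{table}

The proof of Theorem~\ref{thm:main} extends the walk of Example~\ref{ex:small}.
Steps along $AP$, $BP$ and $CP$ are recorded by letters $a,b,c$, and each step moves to the other table.
The words that always preserve a given attribute form a subgroup of $\gen{a,b,c\mid a^2,b^2,c^2}$, and FDs become inclusions between such subgroups.
We use these inclusions to simulate a finitely presented group.
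If a chosen word is trivial in that group, the two tables must coincide.
If the word survives in a finite quotient, we obtain distinct finite tables with equal projections, and from them a gadget for graph colouring.

\section{Conclusions and Future work}

Projections as hard queries are enough to make the tractability of repairing under FDs undecidable, unless $\PT=\NP$.
Information loss in a decomposition is undecidable outright, and we have located the number of projections and the width of FDs at which this begins.
The following questions remain open:
\begin{itemize}
\item Is $\ER$ over $\BB$ always either in $\PT$ or $\NP$-complete for projection frameworks? Theorem~\ref{thm:main} excludes only a decidable boundary.
\item Is tractability decidable for at most three projections, or for FDs of width one? Theorem~\ref{thm:decidable} concerns injectivity only.
\item If a framework is injective on finite tables only, can a table always be recovered from its projections in polynomial time?
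\end{itemize}

\appendix

\section{Undecidable case}

Let $W=\gen{a,b,c\mid a^2,b^2,c^2}$.
Each element of $W$ is represented by a unique \emph{reduced} word, one in which adjacent letters differ.
An element is \emph{even} or \emph{odd} according to the length of this word.
The even elements form a subgroup $W^+$ of index two, which is free of rank two.
So $W$ is finitely generated and virtually free.

\subsection{Classical results on groups}

We use three results from group theory.
The first is that two finitely generated subgroups of a virtually free group have a finitely generated intersection.
This is Howson's theorem~\cite{How54}, which passes to finite extensions.
The second says that such intersections can be approximated by subgroups of finite index.

\begin{theorem}[Wilson and Zalesskii~\cite{WZ98}]\label{thm:WZ}
Let $H_1,H_2$ be finitely generated subgroups of a finitely generated virtually free group, and let $O\supseteq H_1\cap H_2$ be a subgroup of finite index.
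Then there are subgroups $O_1\supseteq H_1$ and $O_2\supseteq H_2$ of finite index with $O_1\cap O_2\subseteq O$.
\end{theorem}

The original statement is about closures in the profinite completion.
By \cite[Proposition~2.4]{Min23}, it gives for every normal subgroup $M$ of finite index a normal subgroup $N$ of finite index with $H_1N\cap H_2N\subseteq(H_1\cap H_2)M$.
Choosing $M\subseteq O$ and $O_i=H_iN$ yields the form above.

For the third result, let $\pres$ be a finite group presentation and $w$ a word in its generators.
We say that $w$ is \emph{trivial} if it represents the identity.
We say that $w$ \emph{survives} if its image in some finite quotient of the group is not the identity.
The group is \emph{residually finite} if every word is trivial or survives.

\begin{theorem}[Kharlampovich, Myasnikov and Sapir~\cite{KMS17}]\label{thm:KMS}
For every recursive function $f$ there is a finitely presented residually finite group whose word problem, for every finite presentation, has time complexity at least $f$.
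\end{theorem}

Slobodskoi proved that survival is undecidable~\cite{Slo81}; see also \cite[Section~2]{BW15}.
We need the following form of this fact, for which we claim no novelty.

\begin{lemma}\label{lem:insep}
No algorithm halts on all pairs $(\pres,w)$, accepts whenever $w$ is trivial, and rejects whenever $w$ survives.
\end{lemma}
\begin{proof}
The running time of such an algorithm has an increasing recursive bound $t(n)\geq n$.
For any fixed presentation of a residually finite group, the algorithm solves the word problem, and it does so in time $O(t(n^2))$ on words of length $n$.
This contradicts Theorem~\ref{thm:KMS} for $f(n)=2^{t(n^2)}$.
\end{proof}

\subsection{Definable elements}

\emph{Terms} are built from $a,b,c$ by the operations $\tau_1\vee\tau_2$, $\tau_1\wedge\tau_2$ and $\tau^+$.
The value $[\tau]$ of a term is a subgroup of $W$.
The values of $a,b,c$ are $\gen a,\gen b,\gen c$, and
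\[
 [\tau_1\vee\tau_2]=\gen{[\tau_1],[\tau_2]},\qquad
 [\tau_1\wedge\tau_2]=[\tau_1]\cap[\tau_2],\qquad
 [\tau^+]=[\tau]\cap W^+ .
\]
By Howson's theorem, every value is finitely generated.
An element $g$ is \emph{definable} if $\gen g=[\tau_g]$ for some term $\tau_g$.
All proofs of definability below construct the term effectively.

Distinct elements of order two are \emph{independent} if they generate the free product of their cyclic groups.
Equivalently, no non-empty product of them in which adjacent factors differ is the identity.

\begin{lemma}\label{lem:product}
If $x_1,\dots,x_k$ are independent, odd and definable, then $x_1x_2\cdots x_k$ is definable.
\end{lemma}
\begin{proof}
We use induction on $k$.
The case $k=1$ is trivial, and for $k=2$ we have $\gen{x_1,x_2}\cap W^+=\gen{x_1x_2}$.
For $k\ge3$, put $u=x_1\cdots x_{k-1}$ and $v=x_2\cdots x_k$.
Both are definable, so it suffices to prove
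\[
 \gen{u,x_k}\cap\gen{x_1,v}=\gen{x_1\cdots x_k}.
\]
The inclusion $\supseteq$ is clear.
For the converse, write elements as reduced words in $x_1,\dots,x_k$.
The reduced word of an element of $\gen{u,x_k}$ is a concatenation of blocks $u$, $u^{-1}$, $x_k$, which have the distinct first letters $x_1$, $x_{k-1}$, $x_k$.
The reduced word of an element of $\gen{x_1,v}$ is a concatenation of blocks $x_1$, $v$, $v^{-1}$, which have the distinct first letters $x_1$, $x_2$, $x_k$.
Let $h\ne1$ lie in both subgroups.

If $h$ starts with $x_1$, it starts with $u$.
Its second letter is then $x_2$, so in the other decomposition the block $x_1$ is followed by $v$.
Thus $h$ starts with $x_1\cdots x_k$.
Symmetrically, if $h$ starts with $x_k$, it starts with $x_k\cdots x_1$.
Any other first letter requires $k=3$ and is $x_2$.
But then the second letter would be both $x_1$ and $x_3$, which is impossible.

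So $h$ has a prefix $(x_1\cdots x_k)^{\pm1}$.
Removing it leaves a shorter element of the intersection, and induction on the length finishes the proof.
\end{proof}

\begin{lemma}\label{lem:conj}
If $x,y,z$ are independent, odd and definable, then $xyx$ is definable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product}, $xyz$ and $xz$ are definable.
Put $y'=xyx=(xyz)(xz)^{-1}$.
Then $\gen{xyz,xz}=\gen{y',xz}$ and $\gen{x,y}=\gen{x,y'}$.
The elements $x,y',z$ are independent, being the images of $x,y,z$ under an automorphism of $\gen{x,y,z}$.
In these generators, the reduced word of an element of $\gen{y',xz}$ is a concatenation of blocks $y'$, $xz$, $zx$.
It avoids $z$ only if the element lies in $\gen{y'}$.
Hence $\gen{xyz,xz}\cap\gen{x,y}=\gen{y'}$.
\end{proof}

\begin{lemma}\label{lem:many}
The infinitely many elements $c_d=dcd^{-1}$, for $d\in\gen{a,b}$, are independent, odd and definable.
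\end{lemma}
\begin{proof}
They are odd and have order two.
If adjacent $d_i$ differ, then
\[
 c_{d_1}\cdots c_{d_k}=d_1\,c\,(d_1^{-1}d_2)\,c\cdots c\,(d_{k-1}^{-1}d_k)\,c\,d_k^{-1}
\]
is not the identity of $W=\gen{a,b}*\gen c$.
This proves independence.
For definability we use induction on the length of $d$, starting from $c_1=c$.
The map that fixes $a,b$ and sends $c$ to $c_d$ is an automorphism of $W$, so $a,c_d,b$ are independent.
Lemma~\ref{lem:conj}, applied to $(a,c_d,b)$ and to $(b,c_d,a)$, shows that $c_{ad}$ and $c_{bd}$ are definable.
\end{proof}

\subsection{Subgroup programs and the word problem}

\begin{definition}
A \emph{program} has finitely many variables, including $A,B,C,T$, and finitely many rules of the forms
\[
 E\le F,\qquad E\wedge E'\le F,\qquad E^+\le F .
\]
A \emph{solution} assigns a subgroup $G_E$ of $W$ to each variable $E$, such that $a\in G_A$, $b\in G_B$, $c\in G_C$, and all rules hold.
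The three kinds of rules mean $G_E\subseteq G_F$, $G_E\cap G_{E'}\subseteq G_F$ and $G_E\cap W^+\subseteq G_F$, respectively.
\end{definition}

For a term $\tau$ and a variable $F$, we write $\tau\preceq F$ for the following set of rules.
\begin{itemize}
\item $a\preceq F$ is the rule $A\le F$, and likewise for $b$ and $c$. We call these \emph{leaf rules}.
\item $\tau_1\vee\tau_2\preceq F$ consists of $\tau_1\preceq F$ and $\tau_2\preceq F$.
\item $\tau_1\wedge\tau_2\preceq F$ consists of $\tau_1\preceq E_1$, $\tau_2\preceq E_2$ and $E_1\wedge E_2\le F$, with fresh variables $E_1,E_2$.
\item $\tau_1^+\preceq F$ consists of $\tau_1\preceq E$ and $E^+\le F$, with a fresh variable $E$.
\end{itemize}

\begin{lemma}\label{lem:terms}
\begin{enumerate}
\item[(1)] Every solution of $\tau\preceq F$ satisfies $[\tau]\subseteq G_F$.
\item[(2)] Let $G_F\supseteq[\tau]$ have finite index.
Then the fresh variables of $\tau\preceq F$ can be assigned subgroups of finite index such that all rules other than the leaf rules hold, and $a\in G_{F'}$ for each leaf rule $A\le F'$, and likewise for $b$ and $c$.
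\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are inductions on $\tau$, and (1) is immediate.
In (2), a letter needs no choice.
For $\tau_1\vee\tau_2$, the group $G_F$ contains both $[\tau_1]$ and $[\tau_2]$, so the hypothesis applies to both.
For $\tau_1\wedge\tau_2$, Theorem~\ref{thm:WZ} gives subgroups $G_{E_i}\supseteq[\tau_i]$ of finite index with $G_{E_1}\cap G_{E_2}\subseteq G_F$, and we apply the hypothesis to these.
For $\tau_1^+$, Theorem~\ref{thm:WZ} with $H_1=[\tau_1]$ and $H_2=W^+$ gives a subgroup $G_E\supseteq[\tau_1]$ of finite index with $G_E\cap W^+\subseteq G_F$.
\end{proof}

Next we bring a presentation into a form to which Lemma~\ref{lem:product} applies.

\begin{lemma}\label{lem:normal}
From $(\pres,w)$ one can compute letters $x_1,\dots,x_n$, a finite set $\Rel$ of words over them, and a word $u$.
All these words have positive even length and no repeated letter.
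For $\Lambda=\gen{x_1,\dots,x_n\mid x_1^2,\dots,x_n^2}$ the following hold.
\begin{enumerate}
\item[(1)] If $w$ is trivial, then $u$ lies in the normal closure of $\Rel$ in $\Lambda$.
\item[(2)] If $w$ survives, then some homomorphism from $\Lambda$ to a finite group maps all of $\Rel$, but not $u$, to the identity.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $w$ and the relators are non-empty, since they need not be freely reduced.
Take two letters $y_g,y'_g$ for each generator $g$.
In $w$ and in the relators, replace $g$ by $y_gy'_g$ and $g^{-1}$ by $y'_gy_g$.
Then replace every occurrence of a letter $y$ by its own fresh letter $y^*$, and add the relator $yy^*$.
This defines $\Rel$ and $u$.

The map $g\mapsto y_gy'_g$ induces a homomorphism from the group of $\pres$ to the quotient of $\Lambda$ by $\Rel$, and it sends $w$ to $u$.
This gives (1).
For (2), embed a finite quotient in which $w$ survives into a finite symmetric group.
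Every permutation is a product of two permutations whose squares are the identity, because every cycle is a product of two reflections.
Send $y_g,y'_g$ to two such factors of the image of $g$, and send each $y^*$ to the image of $y$.
\end{proof}

\begin{proposition}\label{prop:program}
From $(\pres,w)$ one can compute a program with the following properties.
\begin{enumerate}
\item[(1)] If $w$ is trivial, then $G_T$ contains an odd element in every solution.
\item[(2)] If $w$ survives, then there is a solution in which all subgroups have finite index and $G_T=W^+$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:normal}.
Identify $x_1,\dots,x_n$ and one more letter $z$ with $n+1$ of the elements in Lemma~\ref{lem:many}.
Then $\Lambda$ is a subgroup of $W$, and $\gen{\Lambda,z}=\Lambda*\gen z$.
By Lemma~\ref{lem:product}, the element $uz$ and all $\rho\in\Rel$ are definable.
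With new variables $N,L,Y,J_1,\dots,J_n$, the program is
\begin{align}
 &\tau_\rho\preceq N &&(\rho\in\Rel),\label{r1}\\
 &N\le J_i,\qquad \tau_{x_i}\preceq J_i,\qquad J_i^+\le N &&(1\le i\le n),\label{r2}\\
 &N\le L,\qquad \tau_{uz}\preceq L,\qquad \tau_z\preceq Y,\qquad L\wedge Y\le T.\label{r3}
\end{align}

(1) Consider any solution, and use Lemma~\ref{lem:terms}(1).
By \eqref{r1}, $\Rel\subseteq G_N\cap W^+$.
If $h\in G_N\cap W^+$, then $x_ihx_i$ is even and lies in $G_{J_i}$, so it lies in $G_N$ by \eqref{r2}.
Hence $G_N$ contains the normal closure of $\Rel$ in $\Lambda$, and therefore $u$.
By \eqref{r3}, $z=u^{-1}(uz)$ lies in $G_L\cap G_Y\subseteq G_T$, and $z$ is odd.

(2) Let $\varphi$ be the homomorphism of Lemma~\ref{lem:normal}(2), and let $M=\ker\varphi\cap W^+$.
Then $M$ is a normal subgroup of finite index in $\Lambda$, so it is finitely generated.
It contains $\Rel$.
Extend $\varphi$ to a homomorphism $\Lambda*\gen z\to\varphi(\Lambda)*\gen z$ that fixes $z$.
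The image of $\gen{M,uz}$ is generated by $\varphi(u)z$, which has infinite order because $\varphi(u)\neq1$.
This image is torsion-free, so it does not contain $z$.
Hence
\[
 \gen{M,uz}\cap\gen z=\{1\}\subseteq W^+ .
\]
By Theorem~\ref{thm:WZ} there are subgroups $G_L\supseteq\gen{M,uz}$ and $G_Y\ni z$ of finite index with $G_L\cap G_Y\subseteq W^+$.
Put
\[
 G_T=W^+,\qquad G_N=W^+\cap\bigcap_{g\in\Lambda}gG_Lg^{-1},\qquad G_{J_i}=G_N\cup G_Nx_i .
\]
The group $G_L$ has finitely many conjugates, so $G_N$ has finite index.
Moreover, $G_N$ is normalised by $\Lambda$, and $M\subseteq G_N\subseteq G_L$ because $M$ is normal in $\Lambda$.
Thus $G_{J_i}$ is a subgroup, and $G_{J_i}\cap W^+=G_N$ because $x_i$ is odd.
So all rules written with $\le$ in \eqref{r2} and \eqref{r3} hold.

For each set $\tau\preceq F$ in the program we have $[\tau]\subseteq G_F$, and we assign its fresh variables by Lemma~\ref{lem:terms}(2).
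The variables $A,B,C$ occur only on the left of leaf rules.
Let $G_A$ be the intersection of the finitely many groups $G_{F'}$ for which $A\le F'$ is a rule.
It has finite index and contains $a$.
Define $G_B$ and $G_C$ in the same way.
Now the leaf rules hold as well.
\end{proof}

\subsection{Existence of a repair and subgroup programs}

Given a program, we define a framework $\rep\in\FF$.
Its attributes are the variables of the program and two new attributes $P$ and $Z$.
Its hard queries are $U\setminus\{P\}$, $AP$, $BP$ and $CP$.
The rules are translated into FDs as follows:
\begin{center}
\begin{tabular}{lccc}
\toprule
Rule & $E\le F$ & $E\wedge E'\le F$ & $E^+\le F$\\
FD & $E\to F$ & $EE'\to F$ & $EP\to F$\\
\bottomrule
\end{tabular}
\end{center}
In addition, $\Sigma$ contains $T\to P$ and $ZP\to T$.

Because of $T\to P$, the set $U\setminus\{P\}$ is a key.
Over $\BB$, all repairs of $r$ therefore have exactly as many tuples as $r[U\setminus\{P\}]$.
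In particular, every repair contained in $r$ is a subset repair.
It also follows that, over $\BB$, $\ER$ is in $\NP$ and $\RCQA(q)$ is in $\coNP$ for first-order $q$, for both kinds of repair.

\begin{proposition}\label{prop:a}
If $G_T$ contains an odd element in every solution of the program, then $\rep$ has property~(a), also for subset repairs.
\end{proposition}
\begin{proof}
Let $s,s'$ be consistent sets of tuples, finite or infinite, with the same four projections, and let $t\in s$.
We define a map $f$ on $W$ such that $f(g)\in s$ for even $g$ and $f(g)\in s'$ for odd $g$.
Put $f(1)=t$.
If the reduced word $ga$ extends $g$, choose $f(ga)$ in the appropriate table so that it agrees with $f(g)$ on $AP$.
This is possible because $s[AP]=s'[AP]$.
Treat $b$ with $BP$ and $c$ with $CP$ in the same way.

All tuples $f(g)$ have the same $P$-value.
Since $a^2=1$, we have $f(ga)[A]=f(g)[A]$ for every $g\in W$, and likewise for $b$ and $c$.
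For each variable $E$ let
\[
 G_E=\{\,h\in W\mid f(gh)[E]=f(g)[E]\text{ for all }g\in W\,\}.
\]
This is a subgroup, and $a\in G_A$, $b\in G_B$, $c\in G_C$.

We check the rules.
The FDs $E\to F$ and $EE'\to F$ do not mention $P$.
They hold in the common projection of $s$ and $s'$ on $U\setminus\{P\}$, and hence between any two tuples $f(g)$ and $f(gh)$.
So the rules of the first two kinds hold.
If $h\in G_E$ is even, then $f(g)$ and $f(gh)$ lie in the same table and agree on $EP$.
So the rules of the third kind hold too, and the groups $G_E$ form a solution.

Take an odd $h\in G_T$.
Then $f(h)\in s'$ agrees with $t$ on $T$ and on $P$.
Some $t'\in s'$ agrees with $t$ on $U\setminus\{P\}$.
The FD $T\to P$ in $s'$ gives $t'[P]=f(h)[P]=t[P]$, so $t=t'\in s'$.
By symmetry, $s=s'$.

If two consistent $K$-tables have the same projections, then so do their supports, and the supports are therefore equal.
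As $U\setminus\{P\}$ is a key, the annotation of a tuple equals that of its projection on this set.
So the two $K$-tables are equal, and $\rep$ is injective over $K$.

For definability we follow Vardi~\cite{Var82}.
Consider the first-order theory that consists of $\Sigma$ and the definitions of four symbols as the projections of $R$.
We have shown that, in all its models, these symbols determine $R$.
By Beth's theorem~\cite{Beth53}, a first-order formula over the four symbols defines $R$ in all models.
Evaluating this formula on the projections of an arbitrary $\BB$-table $r$ gives a first-order definable relation $r^*$, and any repair of $r$ equals $r^*$.
So $r$ has a repair if and only if $r^*$ is consistent and has the same projections as $r$.
For subset repairs we add the condition $r^*\subseteq r$.
These conditions are first-order.
Finally, a tuple is a consistent answer to $q$ if and only if there is no repair or it is an answer to $q$ on $r^*$.
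\end{proof}

\begin{proposition}\label{prop:b}
If the program has a solution in which all subgroups have finite index and $G_T\subseteq W^+$, then $\rep$ has property~(b), also for subset repairs.
\end{proposition}
\begin{proof}
Choose a normal subgroup $N_0$ of finite index in $W$ that is contained in every $G_E$, and hence in $W^+$.
Let $\Delta=(W/N_0)^2$ and $\Delta_E=(G_E/N_0)^2$.
Let $p\colon\Delta\to\ZZ_2^2$ be the homomorphism that gives the parities of the two coordinates.
The rules of the program hold for the groups $\Delta_E$, with $\ker p$ in place of $W^+$.
Moreover,
\[
 \Delta_T\subseteq\ker p\qquad\text{and}\qquad p(\Delta_A)=p(\Delta_B)=p(\Delta_C)=\ZZ_2^2,
\]
the latter because $a,b,c$ are odd.
The finite group $\Delta$ is fixed and does not depend on the input.

We reduce from \textsc{4-Colourability}.
Given a simple graph with vertex set $V$ and a map $\kappa\colon V\to\ZZ_2^2$, define a table $r_\kappa$.
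It has one tuple $t_{v,e,\delta}$ for each edge $e$, each endpoint $v$ of $e$, and each $\delta\in\Delta$.
For the variables $E$ of the program and for $Z$ and $P$, its values are
\[
 t_{v,e,\delta}[E]=(v,\delta\Delta_E),\qquad t_{v,e,\delta}[Z]=(e,\delta),\qquad t_{v,e,\delta}[P]=p(\delta)+\kappa(v).
\]
Different triples give tuples that differ outside $P$.
All tuples are annotated with $1$.

\emph{The four projections of $r_\kappa$ do not depend on $\kappa$.}
This is clear for $U\setminus\{P\}$.
Let $S\in\{A,B,C\}$.
On each coset of $\Delta_S$, the map $p$ takes each of its four values $|\Delta_S|/4$ times.
So for every $\gamma\in\ZZ_2^2$, exactly $\deg(v)|\Delta_S|/4$ tuples have $S$-value $(v,\delta\Delta_S)$ and $P$-value $\gamma$, whatever $\kappa$ is.
Equal counts give equal projections over every $K$.

\emph{The table $r_\kappa$ is consistent if and only if $\kappa$ is a proper colouring.}
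Two tuples $t_{v,e,\delta}$ and $t_{v',e',\delta'}$ agree on a variable $E$ exactly when $v=v'$ and $\delta^{-1}\delta'\in\Delta_E$.
If $v=v'$, they agree on $P$ exactly when $\delta^{-1}\delta'\in\ker p$.
Hence the FDs obtained from the rules always hold, and so does $T\to P$.
Two different tuples that agree on $Z$ have the form $t_{v,e,\delta}$ and $t_{v',e,\delta}$ with $e=\{v,v'\}$.
They differ on $T$, and they agree on $P$ exactly when $\kappa(v)=\kappa(v')$.
So $ZP\to T$ holds if and only if $\kappa$ is proper.

Two different proper colourings of a single edge now give two different consistent tables with the same projections.
Thus $\rep$ is injective over no $K$.

Let $r_0$ be the table for the constant map $0$.
If $\kappa$ is a proper colouring, then $r_\kappa$ is a repair of $r_0$.
Conversely, let $s$ be a repair of $r_0$.
For each edge $e$ and endpoint $v$, the support of $s$ contains a tuple that agrees with $t_{v,e,1}$ outside $P$.
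Its $P$-value lies in $\ZZ_2^2$, because $s[AP]=r_0[AP]$.
By $T\to P$, this value depends only on $v$; call it $\kappa(v)$.
By $ZP\to T$, adjacent vertices receive different values.
Isolated vertices can be coloured arbitrarily.
So $r_0$ has a repair if and only if the graph is $4$-colourable, which proves $\NP$-hardness over every $K$.

For subset repairs, take as input the union of the tables for the four constant maps.
It contains every $r_\kappa$ and has the same projections over $\BB$, so the same argument applies.

In both reductions, the presence of a tuple depends only on the presence of one edge.
A first-order definition of $\ER$ would therefore give constant-depth polynomial-size circuits for \textsc{4-Colourability}, and hence for parity, contradicting~\cite{FSS84}.

Finally, let $q$ say that some tuple has a fixed $P$-value that is not used in the reduction.
Then $q$ is false in every repair of the constructed table.
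So $q$ holds in all repairs if and only if there is none, and $\RCQA(q)$ is $\coNP$-hard.
The upper bounds were noted before Proposition~\ref{prop:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(\pres,w)$, compute the program of Proposition~\ref{prop:program} and its framework $\rep\in\FF$.
If $w$ is trivial, then $\rep$ has property~(a) by Proposition~\ref{prop:a}.
If $w$ survives, then $\rep$ has property~(b) by Proposition~\ref{prop:b}.
A decidable separating set would contradict Lemma~\ref{lem:insep}.
\end{proof}

\section{Decidable cases}\label{sec:decidable}

We first recall the chase.
Let $\HH=\{X_1,\dots,X_k\}$ and $I_E=\{i\mid E\in X_i\}$, which is non-empty for each $E\in U$.
Call a family $(\Pi_E)_{E\in U}$ of partitions of $\{1,\dots,k\}$ \emph{admissible} if
\begin{itemize}
\item each $I_E$ lies within one block of $\Pi_E$, and
\item for each FD $Y\to F$ in $\Sigma$, two indices that share a block of $\Pi_E$ for all $E\in Y$ also share a block of $\Pi_F$.
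\end{itemize}
The chase computes the finest admissible family in polynomial time.
From now on $(\Pi_E)$ is this family, and $D_E$ is the block of $\Pi_E$ that contains $I_E$.
By Aho, Beeri and Ullman~\cite{ABU79}, the join is lossless if and only if some index lies in every $D_E$.

\begin{proof}[Proof of Theorem~\ref{thm:decidable}]
Suppose first that the join is lossless, and let $i$ lie in every $D_E$.
We recall why $X_i$ is a key.
Take the one-block partition for each attribute determined by $X_i$, and the partition that separates $i$ from the remaining indices for each other attribute.
This family is admissible.
So $i\notin D_E$ for every $E$ not determined by $X_i$, and there is no such $E$.
Now the projections of a consistent $K$-table determine its support, as their join, and the projection on the key $X_i$ determines the annotations.
So $\rep$ is injective over $K$.

For the converse, suppose that $\rep$ is injective over $K$.
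For $\lambda\in\ZZ_2^k$, let $\lambda^E$ be the vector of the sums of $\lambda$ over the blocks of $\Pi_E$.
Let $\varepsilon_E$ be the vector with $1$ at the block $D_E$ and $0$ elsewhere.
Define two tables by
\[
 r=\{(\lambda^E)_{E\in U}\mid\lambda\text{ has even weight}\},\qquad
 r'=\{(\lambda^E+\varepsilon_E)_{E\in U}\mid\lambda\text{ has odd weight}\}.
\]
For each unit vector $e_i$, the table $r'$ is the translate of $r$ by $(e_i^E+\varepsilon_E)_{E\in U}$, and this tuple vanishes on $X_i$.
So $r$ and $r'$ have the same projections over $K$ and satisfy the same FDs.

We claim that they are consistent.
By linearity, $Y\to F$ holds in $r$ if every $\lambda$ of even weight with $\lambda^E=0$ for all $E\in Y$ has $\lambda^F=0$.
If $Y=\emptyset$, this holds because $\Pi_F$ has one block.
If $Y=\{E\}$, it holds because $\Pi_E$ refines $\Pi_F$.
If $k\le3$, a non-zero $\lambda$ of even weight is some $e_i+e_j$.
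Then $\lambda^E=0$ means that $i$ and $j$ share a block of $\Pi_E$, and admissibility gives the claim.

By injectivity $r=r'$, so $r'$ contains the zero tuple.
Thus there is a $\lambda$ of odd weight such that
\begin{equation}\label{eq:odd}
 \text{for every $E$, the block $D_E$ is the only block of $\Pi_E$ on which $\lambda$ has sum $1$.}
\end{equation}
It remains to find an index that lies in every $D_E$.

\emph{At most three projections.}
If $\lambda=e_i$, then $i$ is such an index.
Otherwise $k=3$ and $\lambda=(1,1,1)$.
By \eqref{eq:odd}, each $\Pi_E$ either has one block, or consists of a singleton $D_E$ and a pair.
Replace every partition of the second kind by the partition into singletons.
The family stays admissible.
Indeed, $I_E$ is a singleton for each changed attribute.
Also, if two distinct indices share a block for all attributes on the left of an FD, then all these partitions have one block, and so does the partition on the right.
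As our family was the finest, the second kind does not occur.
Every index therefore lies in every $D_E$.

\emph{Width at most one.}
We show that each $D_F$ contains the support of $\lambda$, which is non-empty.
If $\Sigma$ implies $\emptyset\to F$, then $\Pi_F$ has one block and we are done.
Otherwise, choose an attribute $E$ that determines $F$ and that determines every attribute by which it is determined.
Let $S$ be the set of attributes that determine $E$.
They all determine each other, so they have the same partition $\Pi$.
By \eqref{eq:odd} they also have the same block $D$, and $D$ contains $I_{E'}$ for every $E'\in S$.

Every FD in $\Sigma$ whose right side lies in $S$ has a single attribute of $S$ on the left.
So splitting all blocks of $\Pi$ other than $D$ into singletons, simultaneously for all attributes in $S$, leaves the family admissible.
These blocks are therefore singletons already.
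By \eqref{eq:odd}, $\lambda$ vanishes on them, so its support lies in $D$.
Since $\Pi$ refines $\Pi_F$, one block of $\Pi_F$ contains the whole support of $\lambda$.
That block has sum $1$, so it is $D_F$.
\end{proof}

\end{document}
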